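# TEST OF SYMMETRY IN NONPARAMETRIC REGRESSION UNDER ADAPTIVE ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test the hypothesis $\tau=0$ in the model $Y_t=\mu(Z_t)+A_t\tau(Z_t)+\varepsilon_t$. The covariates $Z_t\in[0,1]^d$ are i.i.d. The signs $A_t$ are assigned by an unknown rule that may use all earlier responses and gives each sign a probability bounded away from zero. The hypothesis covers both symmetry of a regression curve and absence of a treatment effect in an adaptive experiment. For Hölder smoothness $\alpha>0$ of $\mu$ and $\beta>d/2$ of $\tau$, we find the minimax $L_2$ separation rate up to a factor $(\ln n)^{1/4}$. It has three regimes. For every $\alpha<d/2$ it is slower, by a power of $n$, than for independent observations. The errors have bounded conditional variance. The unknown covariate density is bounded above and below, and is assumed smooth only when $d\ge3$ and $\alpha>1$.

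*Key words and phrases:* minimax hypothesis testing, symmetry, adaptive experiment, treatment effect, Hölder class.

## 1. Introduction

Leblanc and Lepski [9] tested whether a regression function $f$ on $[-1,1]$ is even, given an i.i.d. design of unknown density. For Hölder smoothness $\beta>1$ they obtained the $L_2$ separation rate $n^{-2\beta/(4\beta+1)}$, which is Ingster's rate for a simple hypothesis [7]. In their setting, neither the unknown even part of $f$ nor the unknown asymmetry of the design slows the test.

Their critical value is computed conditionally on the whole design. This is no longer justified when the choice between $x$ and $-x$ depends on earlier responses. We ask what can be detected in that case.

Write a design point as $X_t=A_tZ_t$, where $Z_t=|X_t|$ and $A_t=\pm1$, and let $\mu$ and $\tau$ be the even and odd parts of $f$. The model becomes
$$Y_t=\mu(Z_t)+A_t\tau(Z_t)+\varepsilon_t,\qquad t=1,\dots,n. \tag{1}$$
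We take $Z_t$ in $[0,1]^d$. Model (1) then also describes a trial in which patients arrive at random, while the treatment $A_t$ is chosen in the light of interim results, with probabilities that are not recorded. Bias from such choices has been a concern since Blackwell and Hodges [2]. We test
$$H_0:\ \tau=0\qquad\text{against}\qquad H_1:\ \|\tau\|\ge\rho,$$
where $\|\cdot\|$ is the $L_2$ norm. The minimax rate is the order of the smallest $\rho$ for which both error probabilities can be made small, uniformly over the functions and the assignment rule.

Let $\mu$ and $\tau$ have Hölder smoothness $\alpha>0$ and $\beta>d/2$, and put
$$\alpha_*=\min(\alpha,d/2),\qquad a=d/\alpha_*\ge2,\qquad b=d/\beta<2 .$$
Suppose that both signs have probability bounded below and that the errors have bounded conditional variance. Suppose also that the covariate density is bounded above and below, and has smoothness $\alpha_*-1$ if $\alpha_*>1$. We prove that the minimax rate is $\rho_n=n^{-\varkappa}$, where
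$$\varkappa=\begin{cases}\dfrac{2}{4+b}, & \alpha\ge d/2,\\[3mm] \dfrac{a+6}{(a+2)(4+b)}, & \alpha<d/2,\quad a(a+6)\le(a+2)(4+b),\\[3mm] \dfrac{2(a+4)}{(a+2)(4+a+b)}, & \alpha<d/2,\quad a(a+6)>(a+2)(4+b).\end{cases} \tag{2}$$
The first line is Ingster's exponent, and there our bounds have the same order. In the other two lines they differ by a factor $(\ln n)^{1/4}$. Both of these exponents are strictly smaller than what is attainable with independent observations. The loss occurs even for uniform covariates and assignment probabilities arbitrarily close to $1/2$.

The closest minimax results concern estimation from independent data. Robins et al. [13], [14] studied averages of treatment effects. Kennedy et al. [8] and Liu and Neykov [11] studied the function $\tau$ itself. Methods for adaptive experiments usually rely on known assignment probabilities; see [6] and the kernel test [16]. For unknown adaptive designs, linear models are treated in [4], [10]. Canonne et al. [3] showed that adaptive contamination makes testing a Gaussian mean harder than oblivious contamination. In our model no observation is contaminated. We know of no published separation rate for (1) under an unknown adaptive rule.

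Several of our tools come from earlier work. The pair statistics, and the coupling of a rough baseline with the assignment through random signs, follow [13], [14], [8]. Our recursion of predictable weights is a form of the decorrelation in [4]. Using one part of the sample to choose a direction for the other appears in [12], and cross products under an unknown design density appear in [1]. Subtracting the observer's current estimate from a signal is the idea of feedback coding [15].

Two further steps lead to (2). The test uses the two halves of the sample at different resolutions, because the bias of the later half can be aligned with the noise of the earlier one. The lower bound uses two random perturbations of $\mu$. One slows the flow of information about $\tau$. The other, together with a small positive prior mean of $\tau$, allows the assignment rule to remove every predictable trace of $\tau$ from the responses.

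Section 2 describes the test. Section 3 states the assumptions and the theorems. Section 4 derives the theorems from three propositions, which are proved in the Appendix.

## 2. Problem statement and test procedure

We observe $(Z_t,A_t,Y_t)$, $t\le n$, satisfying (1), with $Z_t\in I=[0,1]^d$ and $A_t\in\{-1,1\}$. Let $\mathcal F_t$ be generated by the first $t$ triples. The assignment rule is described by
$$e_t(z)=\mathbf E(A_t\mid\mathcal F_{t-1},Z_t=z).$$
It is unknown, and no relation between it and $(\mu,\tau)$ is excluded.

For $s>0$ put $k=\lceil s\rceil-1$. The class $\Sigma(s,L)$ consists of functions on $I$ whose partial derivatives of orders $0,\dots,k$ are bounded by $L$, those of order $k$ being $(s-k)$-Hölder with constant $L$. We write $\langle\cdot,\cdot\rangle$ for the scalar product of $L_2(I)$, and $|\cdot|$ for Euclidean and operator norms. The letters $c,C$ denote positive constants depending only on the fixed parameters of the model.

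Put
$$M(x)=n\min(1,nx^a),\qquad r_n=n^{-2/(a+2)} .$$
Up to constants, $M(x)$ is the expected number of covariates having a neighbour within distance $x^{1/\alpha_*}$. The rates $r_n$ and $\rho_n$ are the solutions of
$$r_n^2M(r_n)=1,\qquad \rho_n^{4+b}M(\rho_n)=r_n^2. \tag{3}$$
In particular, $\rho_n/r_n$ is a positive power of $n$. Also,
$$x^bM(x)\ge r_n^{\,b-2}\ge n^c\qquad\text{for }x\ge r_n. \tag{4}$$

We now construct an *estimator of accuracy $x$* from a block of $\lfloor n/2\rfloor$ consecutive observations.

**Two partitions.** Let $h$ and $\ell$ be the largest integer powers of $1/2$ not exceeding $x^{1/\beta}$ and $x^{1/\alpha_*}$, respectively. Partition $I$ into $m=h^{-d}\asymp x^{-b}$ coarse cubes of side $h$, and partition these into fine cubes of side $\ell$. Note that $\ell/h\to0$ as $x\to0$.

Let $\mathcal V$ be the space of functions that are polynomials of degree less than $\beta$ on each coarse cube. Choose an orthonormal basis of $\mathcal V$ by rescaling a fixed polynomial basis to each coarse cube, and let $\Phi(z)$ be the column vector of its values.

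**A kernel.** Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $d$ on the fine cubes. Let $\Pi_0$ be the projection onto functions constant on their subcubes of side $\ell/J$, where $J$ is a large fixed integer. Denote by $K(z,z')$ the kernel of the operator $\Pi_0+(1-\Pi_0)\Pi$.

**Pair statistics.** Divide an initial part of the block into successive epochs $l=1,\dots,l_*$, where $l_*=\lceil\ln^2n\rceil$. Epoch $l$ consists of a segment $S_l$ followed by a segment $S_l'$, each of length $\nu_l=\lfloor n/(8l^2)\rfloor$. For large $n$ the epochs fit in the block. Define
$$s_l=\frac1{\nu_l^2}\sum_{t\in S_l}\sum_{t'\in S'_l}\Phi(Z_t)K(Z_t,Z_{t'})\,A_t(Y_t-Y_{t'}),$$
$$G_l=\frac1{\nu_l^2}\sum_{t\in S_l}\sum_{t'\in S'_l}\Phi(Z_t)K(Z_t,Z_{t'})\{\Phi(Z_t)-A_tA_{t'}\Phi(Z_{t'})\}^{\top}.$$

**Predictable weights.** The matrix $G_l$ may be correlated with the noise in $s_l$, so we use it only to weight later epochs. Take the constants $\lambda>0$ and $q<1$ from Lemma 2 below. Put $D_1=\mathrm{Id}$ and
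$$D_{l+1}=D_l(\mathrm{Id}-\lambda G_l)\,\mathbb I\{|\mathrm{Id}-\lambda G_l|\le q\}.$$
The estimator is
$$\hat\tau=\lambda\,\Phi^\top\sum_{l=1}^{l_*}D_ls_l. \tag{5}$$

Let $\hat\tau_1$ be the estimator of accuracy $\rho_n$ computed from the first half of the sample. Let $\hat\tau_2$ be the estimator of accuracy $r_n$ computed from the second half. The test statistic is
$$\hat T_n=\langle\hat\tau_1,\hat\tau_2\rangle .$$

## 3. Main results

Fix $d\ge1$, $\alpha>0$, $\beta>d/2$, $L>0$, $\sigma>0$, $0<\eta<1$ and $0<p_0\le1\le p_1$. The assumptions are as follows.

**(F)** $\mu\in\Sigma(\alpha,L)$ and $\tau\in\Sigma(\beta,L)$.

**(D1)** $Z_t$ is independent of $\mathcal F_{t-1}$ and has a density $p$ with $p_0\le p\le p_1$. If $\alpha_*>1$, then $p\in\Sigma(\alpha_*-1,p_1)$.

**(D2)** $|e_t(z)|\le\eta$ for all $t$ and $z$.

**(E)** $\mathbf E(\varepsilon_t\mid\mathcal F_{t-1},Z_t,A_t)=0$ and $\mathbf E(\varepsilon_t^2\mid\mathcal F_{t-1},Z_t,A_t)\le\sigma^2$.

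Let $\mathcal P_n$ be the set of laws of the sample satisfying (1) and these assumptions. Let $\mathcal P_n^0$ be the subset on which $p\equiv1$ and $Y_t\in\{-\sigma,\sigma\}$.

**Theorem 1.** *Let $\alpha>0$ and $\beta>d/2$, and let $\rho_n=n^{-\varkappa}$ with $\varkappa$ given by (2). For every $\delta>0$ there is $F\ge1$ such that*
$$\limsup_{n\to\infty}\ \sup_{\mathbf P\in\mathcal P_n}\mathbf P\Big\{\big|\hat T_n-\|\tau\|^2\big|>F\big(\rho_n\|\tau\|+\rho_n^2\big)\Big\}\le\delta. \tag{6}$$
*Consequently, the test that rejects when $\hat T_n>F\rho_n^2$ has both error probabilities asymptotically at most $\delta$ for testing $\tau=0$ against $\|\tau\|\ge3F\rho_n$, uniformly over $\mathcal P_n$.*

**Theorem 2.** *Let $\alpha>0$ and $\beta>d/2$. If $\alpha<d/2$, put $\rho_n'=\rho_n(\ln n)^{-1/4}$. Otherwise let $\rho_n'$ be any positive sequence with $\rho_n'=o(\rho_n)$. Then*
$$\lim_{n\to\infty}\ \inf_\phi\Big[\sup_{\mathbf P\in\mathcal P_n^0:\ \tau=0}\mathbf E\phi+\sup_{\mathbf P\in\mathcal P_n^0:\ \|\tau\|\ge\rho_n'}\mathbf E(1-\phi)\Big]=1,$$
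*where the infimum is over all tests.*

**Remark 1 (the loss is caused by feedback).** Suppose that the triples are i.i.d. Compute the vector $s_1$ on each half of the sample with the same accuracy $x$, and call the results $s$ and $s'$. They are independent and have a common mean $\bar s$. The calculations of Section 5.1 give $|\bar s|\le Cx$ under $H_0$, and $|\bar s|\ge c\|\tau\|-Cx$ in general. The variance formula for two-sample U-statistics bounds their covariance matrices by $C/M(x)$. Hence $s^\top s'$ has mean $|\bar s|^2$ and variance at most
$$C|\bar s|^2/M(x)+Cx^{-b}/M(x)^2 .$$
Taking $x^{4+b}M(x)^2=1$ gives a test with exponent
$$\min\Big\{\frac2{4+b},\ \frac4{4+2a+b}\Big\}.$$
This exceeds $\varkappa$ whenever $\alpha<d/2$, because $\rho_n^{4+b}M(\rho_n)^2=M(\rho_n)/M(r_n)$ is then a positive power of $n$.

**Remark 2 (recording the probabilities removes the loss).** If $e_t(Z_t)$ is observed, then
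$$\tilde Y_t=\frac{(A_t-e_t(Z_t))Y_t}{1-e_t(Z_t)^2}$$
has conditional mean $\tau(Z_t)$ and bounded conditional variance. The argument of Remark 1, applied to the half-sample averages of $\Phi(Z_t)\tilde Y_t$, gives Ingster's exponent for every $\alpha$.

**Remark 3 (homogeneity).** Both theorems hold for the hypothesis that $\tau$ is constant, with $\|\tau-\int\tau\|$ in place of $\|\tau\|$. For Theorem 1, replace $\hat\tau_1$ by $\hat\tau_1-\int\hat\tau_1$; the proof is the same. For Theorem 2, the alternatives constructed below are already separated from the constants.

**Remark 4 (scope).** We do not determine the exact logarithmic factor for $\alpha<d/2$, or the rate for $\beta\le d/2$. The lower bound for $\alpha<d/2$ uses rules that depend on $(\mu,\tau)$, are not smooth in $z$, and are updated after each observation. Narrower classes of rules may permit faster rates.

## 4. Proof of Theorems 1 and 2

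The upper bound rests on a decomposition of the estimator into a bias and a noise term.

**Proposition 1.** *Let $x=x_n\to0$ with $x\ge r_n$. Let $\hat\tau$ be the estimator of accuracy $x$ computed from a block starting after time $t_0$. Then*
$$\hat\tau=\tau+B+\xi,$$
*where $\mathbf P\{\|B\|>Cx\}\to0$ uniformly over $\mathcal P_n$, and $\xi\in\mathcal V$. For every $\mathcal F_{t_0}$-measurable $w\in L_2(I)$,*
$$\mathbf E\big(\langle\xi,w\rangle^2\mid\mathcal F_{t_0}\big)\le C\|w\|^2/M(x). \tag{7}$$

For the lower bound we rescale the responses so that $\sigma=1$, and we temporarily enlarge the model. A *perturbed experiment* is specified by functions $\mu,\tau$ and by functions $e_t,\gamma_t$ of the past observations and of $z$. The covariate $Z_t$ is uniform and independent of the past. Given the past and $Z_t=z$, the pair $(A_t,Y_t)$ takes the value $(A,Y)\in\{-1,1\}^2$ with probability $\Lambda_t/4$, where
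$$\begin{aligned}\Lambda_t&=(1+Ae_t)(1+Y\mu+AY\tau)+AY\gamma_t\\&=1+Ae_t+Y(\mu+e_t\tau)+AY(e_t\mu+\tau+\gamma_t).\end{aligned} \tag{8}$$
All functions here are evaluated at $z$. For $\gamma_t=0$ this is model (1). We call a perturbed experiment *$r$-admissible* if
$$\mu\in\Sigma(\alpha,L/2),\quad\tau\in\Sigma(\beta,L),\quad|\mu|+|\tau|\le\tfrac14,\quad|e_t|\le\tfrac\eta2,\quad|\gamma_t|\le\tfrac{\eta r}2 .$$
For small $r$, the probabilities (8) are then bounded away from zero.

**Proposition 2.** *Let $\alpha<d/2$ and $r=o(r_n)$. Every $r$-admissible experiment is within total variation distance $o(1)$ of a finite mixture of laws in $\mathcal P_n^0$ having the same $\tau$. The bound is uniform over such experiments.*

**Proposition 3.** *Let $\alpha<d/2<\beta$. For large $n$ there are $r=o(r_n)$ and a finite mixture of $r$-admissible experiments with the following properties.*

*(i) In every component, the $L_2$ distance from $\tau$ to the constants is at least $\rho_n(\ln n)^{-1/4}$.*

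*(ii) The mixture is within total variation distance $o(1)$ of a law in $\mathcal P_n^0$ with $\mu=\tau=0$.*

**Proof of Theorem 1.** All $O_P$ bounds below are uniform over $\mathcal P_n$. Write
$$\hat T_n-\|\tau\|^2=\langle\hat\tau_1-\tau,\tau\rangle+\langle\hat\tau_1,\hat\tau_2-\tau\rangle .$$
Since $M(\rho_n)^{-1/2}\le r_n\le\rho_n$, Proposition 1 shows that the first term is $O_P(\rho_n\|\tau\|)$.

Apply Proposition 1 to the second half with $w=\hat\tau_1$. Since $M(r_n)^{-1/2}=r_n$, the second term is $O_P(r_n\|\hat\tau_1\|)$.

Finally, sum (7) over an orthonormal basis of $\mathcal V$. By (3), the noise term of $\hat\tau_1$ satisfies
$$\mathbf E\|\xi\|^2\le C\rho_n^{-b}/M(\rho_n)=C\rho_n^4/r_n^2 .$$
Therefore
$$r_n\|\hat\tau_1\|=O_P\big(r_n\|\tau\|+r_n\rho_n+\rho_n^2\big),$$
which proves (6). The statement about the test follows, because $\|\tau\|\ge3F\rho_n$ implies $\|\tau\|^2-F\rho_n\|\tau\|-F\rho_n^2>F\rho_n^2$. ∎

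**Proof of Theorem 2.** Let $\alpha<d/2$. Apply Proposition 2 to every component of the mixture in Proposition 3. We obtain a mixture of laws in $\mathcal P_n^0$, each with $\|\tau\|\ge\rho_n'$, whose total variation distance to a null law is $o(1)$. The sum of the two error probabilities of any test is therefore at least $1-o(1)$.

For $\alpha\ge d/2$, the classical argument of [7] applies. Take $\mu=0$, $e_t=0$ and $\tau=C\rho_n'\sum_{j\le m}\omega_j\psi_j$. Here the $\omega_j$ are independent fair signs, and the $\psi_j$ are the disjoint bumps of Section 5.4, with $m\asymp\rho_n^{-b}$. For suitable $C$ and large $n$, these functions lie in $\Sigma(\beta,L)$ and are at distance at least $\rho'_n$ from the constants. If $\tau'$ is an independent copy of $\tau$, the likelihood ratio of the mixture to the law with $\tau=0$ has second moment
$$\mathbf E(1+\langle\tau,\tau'\rangle)^n\le\cosh^m(Cn\rho_n'^2/m)\le\exp(Cn^2\rho_n'^4/m)\to1 .$$
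The total variation distance again tends to zero. ∎

## 5. Appendix

### 5.1. Preliminary results

We use Freedman's inequality [5] in the following form. If a martingale $(X_t)$ has increments bounded by $\Delta$ in absolute value, and its conditional variances sum to at most $V$, then
$$\mathbf P\Big\{\max_t|X_t-X_0|\ge y\Big\}\le2\exp\Big(-\frac{y^2}{2V+2\Delta y}\Big). \tag{9}$$

By (D1), the vector $(Z_{t+1},\dots,Z_n)$ is independent of $\mathcal F_t$. Thus the bounds in (E) remain valid if we also condition on the future covariates.

Throughout Sections 5.1 and 5.2, $x\to0$ and $x\ge r_n$.

**Lemma 1.** *The kernel $K(z,z')$ vanishes unless $z,z'$ lie in the same fine cube, and $|K|\le C\ell^{-d}$. If $J$ is large enough, then for every $z$ and every measurable $g$ with $1-\eta\le g\le2$,*
$$c\le\int K(z,z')g(z')p(z')\,dz'\le C. \tag{10}$$
*Moreover,*
$$\Big|\int K(z,z')\{\mu(z)-\mu(z')\}p(z')\,dz'\Big|\le Cx. \tag{11}$$

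*Proof.* The support and the bound on $K$ follow by scaling. The kernel of $\Pi_0$ is nonnegative and has integral one. Within a fine cube, the kernel of $\Pi$ has gradient in $z$ of order $\ell^{-d-1}$. Hence the kernel of $(1-\Pi_0)\Pi$ has $L_1$ norm in $z'$ at most $C/J$, with $C$ independent of $J$. The integral in (10) is therefore at least $p_0(1-\eta)-2Cp_1/J$, and it is bounded above.

Note that $\mu\in\Sigma(\alpha_*,CL)$. For $\alpha_*\le1$, (11) is immediate. For $\alpha_*>1$, Taylor expansion at $z$ gives, on the fine cube containing $z$,
$$\mu(z)-\mu(z')=P_1(z')+O(\ell^{\alpha_*}),\qquad p(z')=P_2(z')+O(\ell^{\alpha_*-1}).$$
Here $P_1(z)=0$, $|P_1|\le C\ell$ and $\deg(P_1P_2)\le2\alpha_*\le d$. The product of the two left-hand sides is $P_1P_2+O(\ell^{\alpha_*})$. The kernel reproduces polynomials of degree at most $d$, so the integral of $P_1P_2$ against it equals $P_1(z)P_2(z)=0$. ∎

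Put $\theta=\int\Phi\tau$ and $R=\tau-\Phi^\top\theta$. Polynomial approximation gives $\|R\|_\infty\le Cx$. Fix an epoch and omit its index. Substituting (1) into the definition of $s$, we obtain
$$s=G\theta+B+\xi, \tag{12}$$
where
$$\begin{aligned}B={}&\frac1{\nu^2}\sum_{t,t'}\Phi(Z_t)K(Z_t,Z_{t'})\{R(Z_t)-A_tA_{t'}R(Z_{t'})\}\\&+\frac1\nu\sum_{t\in S}\Phi(Z_t)A_t\int K(Z_t,z')\{\mu(Z_t)-\mu(z')\}p(z')\,dz',\end{aligned}$$
$$\xi=\frac1\nu\sum_{t\in S}\Phi(Z_t)A_t\varepsilon_t\int K(Z_t,z')p(z')\,dz'+\frac1\nu\sum_{t'\in S'}\{H_{t'}-\mathbf E(H_{t'}\mid\mathcal F_{t'-1})\},$$
$$H_{t'}=\frac1\nu\sum_{t\in S}\Phi(Z_t)K(Z_t,Z_{t'})A_t\{\mu(Z_t)+\varepsilon_t-\mu(Z_{t'})-\varepsilon_{t'}\}.$$
Indeed, $\mathbf E(H_{t'}\mid\mathcal F_{t'-1})$ is the second term of $B$ plus the first term of $\xi$.

**Lemma 2.** *There are constants $\lambda>0$ and $q<1$ such that, with probability tending to one uniformly over $\mathcal P_n$,*
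$$|\mathrm{Id}-\lambda G_l|\le q\quad\text{and}\quad|B_l|\le Cx\qquad\text{for all }l\le l_* .$$

*Proof.* The matrix $G$ is block diagonal, with one block of fixed size for each coarse cube. We have $|\Phi|^2\le Cm$ and $\nu\ge cn/\ln^4n$. The number of fine cubes is at most $Cr_n^{-a}\le Cn^2$.

By (4) and (9), outside an event of probability $O(1/n)$, the first segment $S$ has the following properties:

- each coarse cube contains at most $C\nu/m$ of its covariates;
- each fine cube contains at most $C(\nu\ell^d+\ln n)$ of them;
- $\nu^{-1}\sum_{t\in S}\Phi(Z_t)\Phi(Z_t)^\top=\int\Phi\Phi^\top p+o(1)$ in operator norm.

Condition on a history up to the end of $S$ with these properties. For a coarse cube $\Gamma$ and $t'\in S'$, put
$$W_{t'}=\frac m{\nu^2}\sum_{t\in S:\ Z_t\in\Gamma}|K(Z_t,Z_{t'})| .$$
By Lemma 1 and (4),
$$W_{t'}\le Cm\Big(\frac1\nu+\frac{\ln n}{\nu^2\ell^d}\Big)\le\frac{Cm\ln^9n}{M(x)}\le n^{-c},\qquad\sum_{t'\in S'}\mathbf E(W_{t'}\mid\mathcal F_{t'-1})\le C .$$
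Each entry of the corresponding block of $G$ is a sum over $t'$ of $\mathcal F_{t'}$-measurable terms bounded by $CW_{t'}$. Their conditional variances therefore sum to at most $Cn^{-c}$.

Apply (9) to these entries and to $\sum W_{t'}$, and take a union bound over the cubes. Outside an event of probability $O(1/n)$, each of these sums is within $o(1)$ of the sum of its conditional means. Thus $\sum W_{t'}\le C$ for every cube, and
$$G=\frac1\nu\sum_{t\in S}\Phi(Z_t)\int K(Z_t,z')\{\Phi(Z_t)-A_t\bar e(z')\Phi(z')\}^\top p(z')\,dz'+o(1),$$
where $\bar e=\nu^{-1}\sum_{t'\in S'}e_{t'}$ satisfies $|\bar e|\le\eta$.

Replacing $\Phi(z')$ by $\Phi(Z_t)$ changes each entry by $O(\ell/h)=o(1)$. By (10) with $g=1-A_t\bar e$,
$$G=\frac1\nu\sum_{t\in S}g_t\,\Phi(Z_t)\Phi(Z_t)^\top+o(1),\qquad c\le g_t\le C .$$
It follows that $v^\top Gv\ge c|v|^2$ and $|G|\le C$. Hence
$$|(\mathrm{Id}-\lambda G)v|^2\le(1-2\lambda c+\lambda^2C^2)|v|^2,$$
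which gives the first assertion for small fixed $\lambda$.

The bounds on $\sum W_{t'}$ and $\|R\|_\infty$ show that each coordinate of the first term of $B$ is at most $Cx/\sqrt m$ in absolute value. The bound on the coarse counts and (11) give the same for the second term. Hence $|B|\le Cx$. A union bound over the $l_*$ epochs finishes the proof. ∎

**Lemma 3.** *Let $\mathcal G$ be the history before epoch $l$, and let $v$ be a $\mathcal G$-measurable vector. Then*
$$\mathbf E\big((v^\top\xi_l)^2\mid\mathcal G\big)\le Cl^4|v|^2/M(x).$$

*Proof.* All expectations are conditional on $\mathcal G$. Put $w=v^\top\Phi$, so that $\|w\|=|v|$. Both terms of $v^\top\xi$ are sums of martingale differences. The first has second moment at most $C\|w\|^2/\nu$. The second has second moment at most $\nu^{-1}\max_{t'}\mathbf E(v^\top H_{t'})^2$.

Fix $t'$. Put $k_t=|w(Z_t)K(Z_t,Z_{t'})|$, and let $y_t$ be the expression in braces in $H_{t'}$. By the Cauchy–Schwarz inequality,
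$$(v^\top H_{t'})^2\le\nu^{-2}\Big(\sum_tk_t\Big)\Big(\sum_tk_ty_t^2\Big).$$
Given all the covariates, $y_t^2$ has bounded expectation. Also, $\mathbf Ek_t^2\le C\ell^{-d}\|w\|^2$. For $s\ne t$, Jensen's inequality on each fine cube gives
$$\mathbf Ek_sk_t\le C\int\Big(\int|w(z)K(z,z')|\,dz\Big)^2dz'\le C\|w\|^2 .$$
Consequently,
$$\mathbf E(v^\top\xi)^2\le C|v|^2\big(\nu^{-1}+\nu^{-2}\ell^{-d}\big)\le Cl^4|v|^2/M(x).\qquad∎$$

### 5.2. Proof of Proposition 1

Define
$$\xi=\lambda\Phi^\top\sum_lD_l\xi_l,\qquad B=\hat\tau-\tau-\xi .$$
The matrix $D_l$ is determined before epoch $l$, and $|D_l|\le q^{l-1}$ always holds. Apply Lemma 3 with $v=D_l^\top\int\Phi w$. Since $\sum_ll^2q^{l-1}<\infty$, Minkowski's inequality gives (7).

On the event of Lemma 2, $\lambda D_lG_l=D_l-D_{l+1}$. Insert (12) into (5). The terms containing $\theta$ telescope, leaving
$$B=-R-\Phi^\top D_{l_*+1}\theta+\lambda\Phi^\top\sum_lD_lB_l .$$
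Therefore $\|B\|\le Cx+Lq^{l_*}\le Cx$. ∎

### 5.3. Proof of Proposition 2

We first introduce notation that is also used in Section 5.4. Consider a grid of cubes $Q$ of side $\ell$ in $I$, and let $Q(z)$ be the cube containing $z$. Choose rescaled translates $\chi_Q$ of a fixed smooth function, with $0\le\chi_Q\le1$, equal to one on $Q$ and to zero outside the concentric cube of side $3\ell$.

Call time $t$ *fresh* for this grid if no earlier covariate is within sup-norm distance $3\ell$ of $Z_t$. At a fresh time, every $\chi_Q$ that is nonzero at $Z_t$ vanishes at all earlier covariates.

Now take $\ell\asymp r^{1/\alpha}$ and independent fair signs $u_Q$, and put
$$W=r\sum_Qu_Q\chi_Q .$$
The supports have bounded overlap. Thus, if $\ell/r^{1/\alpha}$ is large enough, $W\in\Sigma(\alpha,L/2)$ for every choice of signs.

Given an $r$-admissible experiment, consider model (1) with uniform covariates, responses $\pm1$, functions $(\mu+W,\tau)$ and assignment rule
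$$e_t^*(z)=\begin{cases}e_t(z)+\gamma_t(z)u_{Q(z)}/r,&\text{if }Z_t=z\text{ makes }t\text{ fresh},\\ e_t(z),&\text{otherwise}.\end{cases}$$
Since $|e_t^*|\le\eta$, each choice of signs gives a law in $\mathcal P_n^0$. We compare their mixture with the perturbed experiment.

At a fresh time, the signs that enter $W(Z_t)$ do not appear in the likelihood of the past. Given the past and $Z_t$, they are therefore still independent and fair. In particular, $\mathbf E\{u_{Q(z)}W(z)\}=r$. Averaging over these signs gives
$$\mathbf E\,(1+Ae_t^*)(1+Y\mu+YW+AY\tau)=(1+Ae_t)(1+Y\mu+AY\tau)+AY\gamma_t .$$
So the two conditional laws of $(A_t,Y_t)$ coincide at fresh times.

At any other time, the conditional probabilities differ by $O(r)$ and are bounded away from zero. Their Kullback–Leibler divergence is then $O(r^2)$. The expected number of such times is at most $\min(n,Cn^2\ell^d)\le CM(r)$. By the chain rule, the divergence between the two laws of the sample is at most
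$$Cr^2M(r)\le C(r/r_n)^2\to0 .$$
Pinsker's inequality completes the proof. ∎

### 5.4. Proof of Proposition 3

**Scales.** Fix $g$ with $1/(4+b)<g<1/4$, and put
$$\rho=\rho_n(\ln n)^{-g},\qquad N=\rho^bM(\rho),\qquad\zeta=\rho\sqrt{N\ln n}.$$
We have $r_n=o(\rho)$, so $N\ge n^c$ by (4). By (3),
$$(\rho\zeta)^2=\rho^{4+b}M(\rho)\ln n\le r_n^2(\ln n)^{1-g(4+b)}=o(r_n^2).$$
We can therefore choose positive sequences $\zeta_0$ and $r$ such that
$$\zeta=o(\zeta_0),\qquad\rho\zeta_0=o(r),\qquad r=o(r_n). \tag{13}$$
In particular, $\zeta_0\to0$.

**The prior.** Partition $I$ into $m\asymp\rho^{-b}$ cubes $\Gamma_j$ of side $h\asymp\rho^{1/\beta}$. Subdivide them into cubes $Q$ of side $\ell\asymp\rho^{1/\alpha}$. From now on, freshness refers to this last grid.

Let the $\psi_j$ be rescaled translates of a fixed nonzero smooth function with values in $[0,1]$. The support of $\psi_j$ lies in the cube concentric with $\Gamma_j$ and of half its side.

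Take mutually independent signs $\omega_j$ and $U_Q$ with
$$\mathbf E\omega_j=\zeta_0,\qquad\mathbf EU_Q=0 .$$
Put $c_0=\eta/4$, and define on $\Gamma_j$
$$V=\sum_{Q\subset\Gamma_j}U_Q\chi_Q,\qquad\mu=\rho\psi_jV,\qquad\tau=c_0\rho\psi_j\omega_j .$$
If the constants in $h$ and $\ell$ are large enough, then $\mu\in\Sigma(\alpha,L/2)$ and $\tau\in\Sigma(\beta,L)$ for all choices of signs. Both functions are $O(\rho)$ uniformly.

The function $\tau$ has norm of order $\rho$ and vanishes on at least half of $I$. Its distance to the constants is therefore at least $c\rho$. Since $g<1/4$, this proves (i).

**The rules.** We define $e_t$ and $\gamma_t$ recursively. Once they are defined before time $t$, Bayes' formula gives the posterior law of the signs as a function of the observed history. A bar denotes expectation under this posterior.

We stop at the first history for which one of the inequalities
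$$|\bar\omega_j-\zeta_0|\le C_1\zeta,\qquad|\bar U_Q|\le C_1\zeta \tag{14}$$
fails, and put $e_t=\gamma_t=0$ from then on. The constant $C_1$ is chosen below. Before stopping, for $Z_t=z\in\Gamma_j$, put
$$e_t=-c_0(\omega_j-\bar\omega_j)U_{Q(z)},\qquad\gamma_t=-\bar\tau(z)\qquad\text{if }t\text{ is fresh}, \tag{15}$$
$$e_t=-\frac{\bar V(z)}{c_0\bar\omega_j},\qquad\gamma_t=-e_t\bar\mu(z)-\bar\tau(z)\qquad\text{otherwise}. \tag{16}$$

In (15), $|e_t|\le2c_0=\eta/2$. In (16), the positive prior mean keeps the denominator of order $\zeta_0$, so $e_t=O(\zeta/\zeta_0)=o(1)$. In both cases $\gamma_t=O(\rho\zeta_0)=o(r)$ by (13). For large $n$, every choice of signs thus defines an $r$-admissible experiment.

Given the observations, the factor $\Lambda_t$ depends only on $\omega_j$ and on those $U_Q$ with $Q\subset\Gamma_j$ and $\chi_Q(Z_t)\ne0$. The posterior is therefore a product over the cubes $\Gamma_j$. Moreover, the signs $U_Q$ that have not yet appeared in a factor remain fair and independent of all the other signs.

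**A fresh time before stopping.** Average (8) over the signs $U_Q$ that appear in $\Lambda_t$, keeping all other signs fixed. By (15), $e_t$ and $\mu(z)$ average to zero, while $e_t\mu(z)$ averages to
$$-c_0(\omega_j-\bar\omega_j)\rho\psi_j(z)=\bar\tau(z)-\tau(z).$$
Hence $\Lambda_t$ averages to exactly one. It follows that $(A_t,Y_t)$ is conditionally uniform under the mixture, and that the posterior law of all the other signs is unchanged.

Now let $U_Q$ be one of the newly appearing signs. Its new posterior mean is
$$\overline{U_Q\Lambda_t}=A_t\,\overline{U_Qe_t}+O(\rho)=O(\rho).$$
The last step holds because $\omega_j-\bar\omega_j$ has posterior mean zero and is independent of the new signs. Each $U_Q$ appears at no more than one fresh time.

**Any other time before stopping.** Now $e_t$ and $\gamma_t$ depend only on the observations. By (16),
$$\bar\mu+e_t\bar\tau=0,\qquad e_t\bar\mu+\bar\tau+\gamma_t=0 .$$
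Thus (8) gives
$$\bar\Lambda_t=1+Ae_t .$$
Under the mixture, $Y_t$ is again a fair sign independent of $A_t$, $Z_t$ and the past. Since $\Lambda_t/\bar\Lambda_t=1+O(\rho)$, the posterior mean of each sign belonging to $\Gamma_j$ changes by $O(\rho)$. The other posterior means do not change.

For large $n$, the constants in these $O(\rho)$ bounds do not depend on $C_1$, because $|e_t|\le1/2$ and $|\gamma_t|\le\rho$.

**Stopping is unlikely.** Under the mixture the covariates are i.i.d. uniform. Since $n/m\ge cN$, with probability tending to one every $\Gamma_j$ receives at most $2n/m$ of them. As long as these counts are not exceeded, the conditional probability that $Z_t\in\Gamma_j$ and $t$ is not fresh is at most
$$C\min(1,n\ell^d)/m\le CN/n .$$
By (9), with probability tending to one, each $\Gamma_j$ is visited at no more than $CN$ times that are not fresh.

Condition on a sequence of covariates with this property. The stopped posterior means remain martingales, since future covariates are independent of the signs and of the past. Each of them can move only at a fixed set of at most $CN+1$ times, and each move is $O(\rho)$.

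Apply (9) with $V=CN\rho^2$, $\Delta=C\rho$ and $y=C_1\zeta$. For large $n$, a given inequality in (14) is violated up to and including the stopping time with probability at most $2n^{-cC_1^2}$. There are at most $C\rho^{-a}\le Cn^2$ signs. For $C_1$ large enough, the probability of stopping therefore tends to zero.

**The null law.** Take $\mu=\tau=0$, uniform covariates, and responses that are fair signs independent of the current covariate, the current assignment and the past. Use the assignment mean $e_t$ of (16) at times that precede stopping and are not fresh, and use zero at all other times. This rule is a function of the observations alone and satisfies (D2), so it defines a law in $\mathcal P_n^0$.

By the two calculations above, this law and the mixture have the same transition probabilities until stopping. Their total variation distance is at most the probability of stopping, which proves (ii). ∎
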